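# Almost sure convergence of the recursive least squares process in a convex set: a criterion on the faces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear regression with non-random regressors and independent centred errors of bounded variance, least squares is strongly consistent once the smallest eigenvalue of the information matrix tends to infinity. We determine when this remains true for the recursive process projected at each step, in the metric of that matrix, on a closed convex set $K\subset\mathbb R^k$ with non-empty interior. For uniformly non-degenerate errors, it remains true for all designs if and only if the true parameter lies on no face of $K$ of dimension between $1$ and $k-2$. We apply the criterion to norm constraints and to linear inequalities.

**AMS Subj. Classification:** 62L20, 62J05, 52A20

**Key Words:** stochastic approximation, recursive least squares, convex constraints, faces

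## 1. Introduction

We study a stochastic approximation process built from:

- a closed convex set $K\subset\mathbb R^k$ with non-empty interior, and an unknown $\theta\in K$;
- observations $Z_n=b_n'\theta+R_n$, where the sequence $(b_n)$, called the design, is known and non-random;
- the matrices $S_n=S_0+\sum_{j=1}^n b_jb_j'$, where $S_0$ is fixed and positive definite;
- the projection $\Pi_n$ on $K$ for the norm $\|x\|_n=(x'S_nx)^{1/2}$.

The process starts from a fixed $X_0\in K$ and follows
$$X_n=\Pi_n\big(X_{n-1}-S_n^{-1}b_n(b_n'X_{n-1}-Z_n)\big).\tag{1}$$
This is recursive least squares with its usual projection [5]. The online Newton step [6] has the same form. Our hypotheses are:

(H1) $\lambda_{\min}(S_n)\to\infty$.

(H2a) $\sum c_nR_n$ converges a.s. for every non-random $(c_n)$ with $\sum c_n^2<\infty$.

(H2b) The $R_n$ are independent and centred, and $E[R_n^2]\le\sigma^2<\infty$.

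(H2c) There is $0<a\le1$ such that $P(|R_n|\ge a)\ge a$ for all $n$.

H2b implies H2a. Centred i.i.d. errors with finite positive variance satisfy all three.

Without constraints, H1 and H2a give strong consistency, by a theorem of Lai, Robbins and Wei [7]; the Gaussian case is in [2]. H1 is minimal. If it fails, then $\sum(b_n'x)^2<\infty$ for some $x\ne0$, and with i.i.d. Gaussian errors two parameters differing by a multiple of $x$ give equivalent laws.

With constraints, the results known to us ask more of the design. Bennar and Monnez [3], following Albert and Gardner [1], treat scalar gains and Euclidean projection under uniform excitation on blocks of bounded length. Processes such as (1) are analysed by the method of Lai and Wei [8], which requires $\log\lambda_{\max}(S_n)=o(\lambda_{\min}(S_n))$; see [12] for a projected version with binary observations. We ask for which $K$ and $\theta$ hypothesis H1 alone is enough.

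A *face* of $K$ is a convex subset that contains every segment of $K$ whose midpoint it contains. Define
$$B=\{\theta\}\cup\bigcup\{F:\ F\text{ is a face of }K,\ \theta\in F,\ \dim F\le k-2\}.$$

**Under H2b and H2c, the process converges a.s. to $\theta$ for every design satisfying H1 if and only if $B=\{\theta\}$** (Theorem 9).

The boundary of $K$ need not be regular. Section 2 contains the lemmas and Section 3 the theorems. Sections 4 and 5 treat the two constraints proposed in [3], a bounded norm and non-negative components, which turn out to behave differently.

We write $\|\cdot\|$ for the Euclidean norm and a prime for transposition. Standard facts on faces and relative interiors are in [9, §§6 and 18]. In Section 2 and in all proofs, we translate $K$ so that $\theta=0$.

## 2. Lemmas

The point projected in (1) is $S_n^{-1}(S_{n-1}X_{n-1}+b_nR_n)$. Hence there is a vector $\nu_n$ such that
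$$S_nX_n=S_{n-1}X_{n-1}+b_nR_n-\nu_n,\qquad \nu_n'(x-X_n)\le0\quad\text{for all }x\in K.\tag{2}$$
Put $\ell_n=b_n'S_n^{-1}b_n=1-\det S_{n-1}/\det S_n$. Then $\ell_n\le1$ and $\ell_n\le\log(\det S_n/\det S_{n-1})$. The first lemma is the mean square form of the bound in [8].

**Lemma 1** Assume H2b; then $E\|X_n\|_n^2\le E\|X_{n-1}\|_{n-1}^2+\sigma^2\ell_n$. In particular,
$$E\|X_n\|_n^2\le\|X_0\|_0^2+\sigma^2\log(\det S_n/\det S_0).$$

**Proof.** Since $0\in K$, the projection does not increase $\|\cdot\|_n$. Expand the squared norm of the point being projected. The cross term has mean zero, and $S_{n-1}S_n^{-1}S_{n-1}\preceq S_{n-1}$. ∎

Let $(U_n)$ be the process (1) without projection, with $U_0=X_0$. Define
$$v_n=\frac{S_{n-1}^{-1}b_n}{(1+b_n'S_{n-1}^{-1}b_n)^{1/2}},\qquad \xi_n=\frac{R_n-b_n'U_{n-1}}{(1+b_n'S_{n-1}^{-1}b_n)^{1/2}}.$$
Then $S_{n-1}^{-1}-S_n^{-1}=v_nv_n'$ and $U_n-U_{n-1}=v_n\xi_n$. We quote Theorems 1 and 2 of [7] in the following form.

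**Lemma 2** (Lai, Robbins and Wei) Assume H1 and H2a; then $U_n\to0$ a.s., and $\sum c_n\xi_n$ converges a.s. for every non-random square summable $(c_n)$.

The initial values are covered by writing $S_0=\sum_{i=1}^k q_iq_i'$ and prefixing $k$ observations with regressors $q_i$ and errors $q_i'X_0$. This does not affect H2a.

Under H1 and H2a we therefore have
$$S_j^{-1}=\sum_{l>j}v_lv_l',\qquad U_j=-\sum_{l>j}v_l\xi_l\quad\text{a.s.}$$
We also use a consequence of Abel summation. If $(h_l)$ is positive and non-decreasing, then
$$\sum_l h_l\zeta_l\text{ converges}\ \Longrightarrow\ h_{j+1}\sum_{l>j}\zeta_l\to0.\tag{3}$$

Now let $g$ be a vector such that $K\subset H=\{x:g'x\ge0\}$. Let $(V_n)$ be the process (1) with $H$ in place of $K$ and $V_0=X_0$. By (2),
$$V_n=U_n+M_nS_n^{-1}g,$$
where $M_0=0$, the sequence $(M_n)$ is non-decreasing, and $M_n>M_{n-1}$ only if $g'V_n=0$. We allow $g=0$, in which case $H=\mathbb R^k$, $M_n=0$ and $V_n=U_n$. Put $p_n=g'S_n^{-1}g$.

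**Lemma 3** Assume H1, H2a and $g\ne0$; then a.s.
$$M_n\|S_n^{-1}g\|\to0,\qquad V_n\to0,\qquad \frac{g'V_n}{p_n}\,\|S_n^{-1}g\|\to0.$$

**Proof.** At each time $j$ where $M_j$ increases, $M_j=-g'U_j/p_j$. Also $g'V_n/p_n=g'U_n/p_n+M_n$. It is therefore enough to prove that
$$\gamma_n:=\|S_n^{-1}g\|\max_{j\le n}\frac{|g'U_j|}{p_j}\to0\quad\text{a.s.}$$

Let $\pi_l=(g'v_l)^2$, so that $p_j=\sum_{l>j}\pi_l$. Let $f_l=\|v_l\|/|g'v_l|$ if $\pi_l>0$, and $f_l=0$ otherwise. Define
$$\bar f_j=\frac1{p_j}\sum_{l>j}f_l\pi_l,\qquad h_l=\max_{0\le j<l}\bar f_j.$$
For $n\ge j$,
$$\|S_n^{-1}g\|\le\sum_{l>j}f_l\pi_l\le p_jh_{j+1}.\tag{4}$$

Give the positive integers the probability $(\pi_l/p_0)$. On $\{l>j\}$, the conditional expectation of $f$ given the sets $\{1\},\dots,\{j\}$ equals $\bar f_j$. Doob's $L^2$ inequality thus yields the Hardy inequality
$$\sum_l h_l^2\pi_l\le4\sum_l f_l^2\pi_l\le4\operatorname{tr}S_0^{-1}.$$
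By Lemma 2, $\sum h_l(g'v_l)\xi_l$ converges a.s. By (3), $h_{j+1}g'U_j\to0$.

For every fixed $q$, H1 and (4) give $\limsup\gamma_n\le\sup_{j>q}h_{j+1}|g'U_j|$. Let $q\to\infty$. ∎

Set
$$D_n=X_n-V_n,\qquad \Phi_n(z)=\|D_n\|_n^2-2z'S_nD_n.$$
The next lemma tests the reflection terms against a shifted path, in the manner of Tanaka's estimates for convex regions [11].

**Lemma 4** If $V_n+z\in K$, then $\Phi_n(z)\le\Phi_{n-1}(z)+2(M_n-M_{n-1})\,g'z$.

**Proof.** By (2),
$$\Delta:=S_nD_n-S_{n-1}D_{n-1}=-\nu_n-(M_n-M_{n-1})g.$$
Since $2D_n'S_{n-1}D_{n-1}\le\|D_n\|_n^2+\|D_{n-1}\|_{n-1}^2$, we get
$$\Phi_n(z)-\Phi_{n-1}(z)\le2(D_n-z)'\Delta=2\big(\nu_n+(M_n-M_{n-1})g\big)'(V_n+z-X_n).$$
The contribution of $\nu_n$ is non-positive. Moreover $(M_n-M_{n-1})g'V_n=0$ and $g'X_n\ge0$. ∎

The converse rests on long thin plane sections of $K$ that widen away from the origin.

Let $0<\mu,\eta<1$ and $0<\delta\le1$. A pair $(z,d)$ of linearly independent vectors is a *$(\mu,\eta)$-trapezoid of tolerance $\delta$* if there are $u_-\in[-1,-\eta)$ and $u_+\in(\eta,1]$ such that, whenever $\|y\|\le\delta$,
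$$z+u_\pm d+y\in K,\qquad \mu z+y\in K,\qquad \mu z+(u_\pm\mp\eta)d+y\notin K.\tag{5}$$

For such a pair,
$$ud+wz+y\in K,\quad w\le\mu,\quad\|y\|\le\delta\quad\Longrightarrow\quad u_-+\eta<u<u_+-\eta.\tag{6}$$
Indeed, suppose that $u\ge u_+-\eta$. The segment from this point to $z+u_+d+y$ contains a point $\mu z+\tilde ud+y$ with $\tilde u\ge u_+-\eta$. As $\mu z+y\in K$, convexity contradicts (5). The lower bound is proved in the same way.

**Lemma 5** Assume that $0$ lies on a face $F$ with $1\le\dim F\le k-2$, and let $\mu=1/100$, $\eta=1/10$. Then there are a two-dimensional subspace $L$ and a vector $e\notin L$ with the following property: there exist $(\mu,\eta)$-trapezoids with $z\in\mu e+L$, $\|z\|\le1$, $d\in L$, and $\|d\|$ arbitrarily small.

**Proof.** Take $e\in F$ with $0<\|e\|\le1$, and take $x^\circ\in\operatorname{int}K$. Since $F=K\cap\operatorname{span}F$, we have $x^\circ\notin\operatorname{span}F$. Since $\dim F\le k-2$, there is a two-dimensional subspace $L\ni x^\circ$ with $L\cap\operatorname{span}F=\{0\}$. Define
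$$C=\{x\in L:\mu e+x\in K\}.$$
Because $F$ is a face, $0$ is an extreme point of $C$. The point $x^1=(1-\mu)x^\circ$ satisfies $\mu e+x^1\in\operatorname{int}K$. Hence $\mu e+x\in\operatorname{int}K$ for every $x$ interior to $C$ in $L$.

*A small cap.* Let $0<r<\|x^1\|$ and $\Gamma=C\cap\{\|x\|=r\}$. The convex hull of $\Gamma$ is compact and does not contain the extreme point $0$. So some linear form $\varphi$ on $L$ has $\alpha=\min_\Gamma\varphi>0$. By convexity, every $x\in C$ with $\varphi(x)\le\alpha$ has $\|x\|\le r$.

Thus $\varphi$ attains a minimum $-\beta\le0$ on $C$, at a point $x^2$ with $\|x^2\|\le r$. Rescale $\varphi$ so that $\alpha+\beta=\mu$. Then $\varphi\ge-\mu$ on $C$.

If $x\in C$ and $\varphi(x)\le100$, then $\varphi\le\alpha$ at the point $x^2+\frac{\mu}{101}(x-x^2)$ of $C$. This gives $\|x\|\le20201\,r$. For small $r$ it follows that $\varphi(x^1)>100$, and that $C\cap\{\varphi=1\}$ is a non-degenerate segment whose endpoints have norm $O(r)$.

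Choose linear coordinates on $L$, the second being $\varphi$, in which these endpoints are $(\pm1,1)$. Join any horizontal segment of $C$ at a level in $[0,1]$ to a point of $C$ at level $100$, and cut the resulting triangle at level $1$. This shows that, in these coordinates,
$$\text{every horizontal segment of }C\text{ at a level in }[0,1]\text{ has length at most }2/0.99<2.03.\tag{7}$$

*Two medians.* Put
$$x_\pm=(\mp\tfrac14,\tfrac7{12}),\qquad d_\pm=(\pm\tfrac32,\tfrac12),\qquad z_\pm=\mu e+x_\pm.$$
For $-1/6<u<5/6$, the point $x_\pm+ud_\pm$ runs along an open median of the triangle with vertices $0$, $(1,1)$, $(-1,1)$. Therefore $z_\pm-0.15\,d_\pm$, $z_\pm+0.8\,d_\pm$ and $\mu z_\pm$ are interior to $K$.

Suppose that $\mu z_\pm+ud_\pm\in K$. Its convex combination with $e$, with weights $1/(1+\mu)$ and $\mu/(1+\mu)$, shows that
$$(\mu x_\pm+ud_\pm)/(1+\mu)\in C.$$
For $u=-0.05$ this point has $\varphi<-0.018<-\mu$, which is impossible. For $u=0.7$ the two signs give points at a common level in $[0,1]$, at horizontal distance $2.095/1.01>2.07$. By (7), one of them is outside $C$.

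For that sign, (5) holds at $y=0$ with $u_-=-0.15$ and $u_+=0.8$. The five points involved lie in the open sets $\operatorname{int}K$ and $\mathbb R^k\setminus K$, so (5) holds with some tolerance $\delta>0$. Finally, $x_\pm$ and $d_\pm$ have norm $O(r)$. ∎

Given a trapezoid, write each $x\in\mathbb R^k$ as $x=ud+wz+y$ with $y$ orthogonal to $z$ and $d$. In particular $X_n=u_nd+w_nz+y_n$. Put $A=4/a$.

The next lemma shows that noise across the section drives the process along it. This is a discrete analogue of the drift of a diffusing particle towards the wide end of a channel [13].

**Lemma 6** Assume H2b, c, and let $(z,d)$ be a $(\mu,\eta)$-trapezoid of tolerance $\delta$. Suppose that at a time $n_1$
$$x'S_{n_1}x=s_{n_1}u^2+\Lambda w^2+\tau\|y\|^2,$$
and that a number $s^*$ satisfies
$$s_{n_1}\exp\Big(\frac{8A^2\Lambda}{a\eta}\Big)\le s^*\le A^{-2}.\tag{8}$$
Continue the design by $b_n'x=As_{n-1}u$, where $s_n=s_{n-1}+A^2s_{n-1}^2$, until the first time $n_2$ with $s_{n_2}\ge s^*$. Then $s_{n_2}\le2s^*$, $n_2-n_1\le s_{n_1}^{-2}$, and
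$$P\Big(w_{n_1}\ge-1,\ \ w_{n_2}\le\mu,\ \max_{n_1\le n\le n_2}\|y_n\|\le\delta\Big)\le\Lambda^{-2}.\tag{9}$$

**Proof.** All sums run over $n_1<n\le n_2$. For these $n$ we have $x'S_nx=s_nu^2+\Lambda w^2+\tau\|y\|^2$ and $s_n\le2s_{n-1}$. Hence $s_{n_2}\le2s^*$ and
$$\sum s_{n-1}^2\le s_{n_2}/A^2\le1,$$
which bounds $n_2-n_1$. Also $A^2\sum s_{n-1}\ge\log(s^*/s_{n_1})$.

By (8), the variable $G=\sum s_{n-1}\mathbf 1_{\{|R_n|\ge a\}}$ has mean at least $8\Lambda/\eta$. Its variance is at most $1$. By Chebyshev's inequality, it suffices to show that $G\le4\Lambda/\eta$ on the event in (9).

Work on that event. By (2),
$$\nu_n'z=\Lambda(w_{n-1}-w_n),\qquad \nu_n'd=s_{n-1}u_{n-1}+As_{n-1}R_n-s_nu_n.$$
Suppose that $w_n\le\mu$. Apply (2) with $x=z+u_\pm d+y_n$, choosing the sign of $\nu_n'd$. By (6),
$$\eta\,|\nu_n'd|\le\Lambda(w_n-w_{n-1})(1-w_n).\tag{10}$$
In particular $w_{n-1}\le w_n$. Backward induction from $n_2$ gives
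$$-1\le w_{n_1}\le\dots\le w_{n_2}\le\mu.$$
So (10) holds at every step, and summing it gives $\sum|\nu_n'd|\le4\Lambda/\eta$.

By (6), $|u_n|\le1$ for $n_1\le n\le n_2$. Whenever $|R_n|\ge a$, we therefore have
$$|\nu_n'd|\ge4s_{n-1}-s_{n-1}-s_n\ge s_{n-1}.$$
Thus $G\le\sum|\nu_n'd|\le4\Lambda/\eta$. ∎

## 3. Theorems of almost sure convergence

**Theorem 7** Assume H1 and H2a; then a.s. every cluster point of $(X_n)$ belongs to $B$. If $B$ is bounded, then $\operatorname{dist}(X_n,B)\to0$ a.s.

**Proof.** The faces of dimension $k-1$ have disjoint relative interiors, which are open in $\partial K$. There are therefore at most countably many. For each of them that contains $0$, fix an inner normal $g$. Fix an outcome for which $U_n\to0$ and the conclusions of Lemma 3 hold for all these $g$.

We prove the following claim: if $0<t_n\le1$ and $t_nX_n\to x$ along a subsequence, then $x\in B$.

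Suppose that $x\notin B$. Then $x\in K$ and $x\ne0$. The face having $x/4$ in its relative interior contains $0$ and $x$, so its dimension is $k$ or $k-1$. Take $g=0$ in the first case, and take the inner normal of this face in the second. In both cases there is $r>0$ such that
$$H\cap\{z:\|z-x/4\|\le3r\}\subset K.$$

Choose $q$ with $\|V_j\|\le r$ for all $j>q$. If $z\in H$ and $\|z-x/4\|\le2r$, then $V_j+z\in K$ for all $j>q$. Write $N_n=\|D_n\|_n^2$. Summing Lemma 4 gives, for all such $z$ and all $n>q$,
$$N_n-2z'S_nD_n\le c+2M_n\,g'z,\tag{11}$$
where $c$ depends on neither $z$ nor $n$.

From now on $n$ runs along the subsequence. Since $\liminf\|D_n\|\ge\|x\|$, H1 gives $N_n\to\infty$.

Let $\bar D_n$ be the projection of $D_n$ on $H$ for $\|\cdot\|_n$. It differs from $D_n$ only if $g'D_n<0$. In that case $|g'D_n|\le g'V_n$, and
$$\|\bar D_n-D_n\|=\frac{|g'D_n|}{p_n}\,\|S_n^{-1}g\|.$$
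By Lemma 3, $\bar D_n-D_n\to0$. Hence $x_n=t_n\bar D_n/4$ belongs to $H$, tends to $x/4$, and satisfies $\|x_n\|_n^2\le N_n/16$.

Let $z_n$ be the minimizer over $H$ of
$$\|z\|_n^2+r^{-2}N_n\|z-x_n\|^2.$$
Comparison with $z=x_n$ gives
$$\|z_n\|_n^2\le N_n/16,\qquad\|z_n-x_n\|\le r/4.$$
So (11) applies to $z_n$ for large $n$, and its left side is at least $N_n/2$.

If $g'z_n>0$, the minimum is interior, so that $S_nz_n=r^{-2}N_n(x_n-z_n)$. In all cases, therefore,
$$g'z_n\le N_n\|S_n^{-1}g\|/(4r).$$
By Lemma 3, the right side of (11) is $c+o(N_n)$. This contradiction proves the claim.

The choice $t_n=1$ gives the first assertion. If $B$ is bounded, take $r_0>\sup_{x\in B}\|x\|$ and $t_n=\min(1,r_0/\|X_n\|)$. The claim shows that $\|X_n\|<r_0$ eventually, and the second assertion follows. ∎

We turn to the converse. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

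**Theorem 8** Assume H2b, c and $B\ne\{\theta\}$; then there are $c>0$ and a design satisfying H1 and $\|b_n\|\le1$ such that
$$\limsup_n\|X_n-\theta\|\ge c\ \text{ a.s.},\qquad\limsup_nP(\|X_n-\theta\|\ge c)\ge\tfrac12.$$
If $K$ is semialgebraic, the design can also be chosen so that $\liminf\lambda_{\min}(S_n)/\log n>0$.

**Proof.** We use the trapezoids of Lemma 5 and write $\rho=\|d\|$. For $x=ud+wz+y$,
$$\|x\|\ge\|ud+wz\|\ge\mu|w|\operatorname{dist}(e,L),\qquad\rho|u|\le\|x\|+|w|.$$
So there is $C_0\ge1$, the same for all these trapezoids, such that
$$\tfrac12\|x\|^2\le\rho^2u^2+w^2+\|y\|^2\le C_0\|x\|^2.\tag{12}$$

Any positive semidefinite matrix $\Delta$ is a sum of at most $k+\operatorname{tr}\Delta$ matrices $bb'$ with $\|b\|\le1$. We can therefore raise $S_n$ to any larger matrix with such regressors. First raise it to $\frac12\Lambda_1I$, for some large $\Lambda_1\ge1$.

The design is then built in stages. Stage $i$ starts with $S_n=\frac12\Lambda I$, where $\Lambda=\Lambda_i$. Choose a trapezoid with $\rho\le\exp(-C_1\Lambda)$, where $C_1$ is a large constant. Let $\delta$ be its tolerance, and set
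$$\tau=\Big(\frac{\Lambda}{\rho\delta}\Big)^8,\qquad\Lambda_{i+1}=2C_0\tau\ge2\Lambda_i.$$
The stage has three parts.

1. Raise $x'S_nx$ to $\Lambda\rho^2u^2+\Lambda w^2+\tau\|y\|^2$, as (12) allows. Call $n_1$ the time reached.
2. Use the regressors of Lemma 6, with $s_{n_1}=\Lambda\rho^2$ and $s^*=\rho^{3/2}$, up to time $n_2$.
3. Raise $S_n$ to $\frac12\Lambda_{i+1}I$.

If $C_1$ is large enough in terms of $a$ and $C_0$, then (8) holds, and the regressors of part 2 satisfy $\|b_n\|\le A(C_0\rho)^{1/2}\le1$. Also $s_{n_2}/\rho^2\le2\rho^{-1/2}\le\tau$. By (12), $S_{n_2}\preceq C_0\tau I$, so part 3 is possible. The resulting design is non-random and satisfies H1.

By Lemma 1, $E\|X_n\|_n^2\le C_2\sqrt\tau$ for $n\le n_2$, with $C_2$ independent of $i$. Since $n_2-n_1+1\le2\rho^{-4}$, Markov's inequality gives
$$P\Big(\max_{n_1\le n\le n_2}\|y_n\|>\delta\Big)\le\frac{2C_2}{\rho^4\delta^2\sqrt\tau}\le2C_2\Lambda^{-4}.$$
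Put $c=\mu/\sqrt{C_0}$. By (9) and (12),
$$P\big(\|X_{n_1}\|<c,\ \|X_{n_2}\|<c\big)\le\Lambda_i^{-2}+2C_2\Lambda_i^{-4}.$$
The right side is summable in $i$. The first assertion follows from the Borel–Cantelli lemma, and the second by taking at each stage the worse of the two times.

Now let $K$ be semialgebraic. By the Tarski–Seidenberg theorem, the pairs $(\rho,\delta)$ realized by trapezoids as in Lemma 5 form a semialgebraic set. Its projection on the $\rho$-axis accumulates at $0$, so it contains an interval $(0,\rho_0)$.

On this interval, the supremum of the possible tolerances is a positive semialgebraic function of $\rho$. Such a function exceeds some power $\rho^N$ near $0$ [4, §2.6]. After enlarging $C_1$, we may take $\rho=\exp(-C_1\Lambda_i)$ and $\delta=\rho^N$. Then $\log\Lambda_{i+1}=O(\Lambda_i)$.

The first $i$ stages use $O(\Lambda_{i+1})$ observations, and $\lambda_{\min}(S_n)\ge\Lambda_i/2$ during stage $i$. Hence $\log n=O(\lambda_{\min}(S_n))$. ∎

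For a bounded design, Lemma 1 gives convergence in mean square on every $K$ as soon as $\lambda_{\min}(S_n)/\log n\to\infty$. So if $K$ is semialgebraic and $B\ne\{\theta\}$, the logarithm of Lai and Wei is the exact threshold for convergence in probability over bounded designs, even though the design is non-random.

**Theorem 9** Assume H2b, c; then the following statements are equivalent.

(i) For every design satisfying H1, $X_n\to\theta$ a.s.

(ii) For every design satisfying H1 and $\|b_n\|\le1$, $X_n\to\theta$ in probability.

(iii) No face of $K$ of dimension between $1$ and $k-2$ contains $\theta$.

**Proof.** Statement (iii) means that $B=\{\theta\}$. It implies (i) by Theorem 7, and (i) implies (ii). By Theorem 8, (ii) implies (iii). ∎

The obstruction disappears if the constraint is enforced with a slowly vanishing margin. Moving truncation sets are a classical device; see [10].

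**Theorem 10** Assume H1 and H2a. At step $n$ of (1), replace $K$ by
$$K_n=\{x:\operatorname{dist}(x,K)\le(\operatorname{tr}S_n^{-1})^{1/3}\}.$$
Then $X_n\to\theta$ a.s. for every $\theta\in K$.

**Proof.** Put $t_l=\operatorname{tr}S_l^{-1}$. Then
$$\sum_l t_{l-1}^{-2/3}\|v_l\|^2=\sum_l t_{l-1}^{-2/3}(t_{l-1}-t_l)\le3t_0^{1/3}.$$
Lemma 2 and (3) give $t_n^{-1/3}U_n\to0$ a.s., so $U_n\in K_n$ eventually. Lemma 4 involves only the set used at step $n$. With $g=z=0$, it shows that $\|X_n-U_n\|_n$ is eventually non-increasing. By H1, $X_n-U_n\to0$. ∎

## 4. Application to a parameter of bounded norm

Call a closed convex set *strictly convex* if its boundary contains no non-degenerate segment. Ellipsoids and $\ell^p$ balls with $1<p<\infty$ are examples.

**Theorem 11** Assume H1 and H2a; then $X_n\to\theta$ a.s. for every $\theta\in K$ in each of the following cases:

1. $K$ is strictly convex;
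2. $K$ is the intersection of a strictly convex set with a closed half-space;
3. $k\le2$.

**Proof.** In case 1, every non-empty proper face is a point.

In case 2, let $x$ be in the relative interior of a proper face of positive dimension. Then $x$ is the midpoint of a segment of $K$, so it is interior to the strictly convex set. Near $x$ the set $K$ coincides with the half-space, and the face has dimension $k-1$.

In case 3, there is no dimension between $1$ and $k-2$.

Thus $B=\{\theta\}$ in all three cases, and Theorem 7 applies. ∎

For a bound on the Euclidean norm, the first example of [3], the process (1) thus converges under the minimal design condition, even when the bound is attained.

## 5. Application to regression under linear inequalities

Take $K=[0,\infty)^k$ with $k\ge3$, the second example of [3], and assume H2b, c. By Theorem 9, H1 guarantees convergence if and only if at most one component of $\theta$ is zero. Otherwise $B$ consists of the points of $K$ that share at least two zero components with $\theta$.

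For polyhedra, the set $B$ in Theorem 7 cannot be reduced.

**Theorem 12** Assume that $K$ is a polyhedron, that $B\ne\{\theta\}$, and that the $R_n$ are i.i.d. and centred, with finite positive variance. Then there is a design satisfying H1, not necessarily bounded, for which the set of cluster points of $(X_n)$ is a.s. equal to $B$.

**Proof.** Let $e\ne0$ be in the relative interior of a face $F\ni0$ with $1\le\dim F\le k-2$. Such points are dense in $B$. Given the design up to a time $n_0$ and given $\epsilon>0$, we construct a stage during which the process comes within $\epsilon$ of $e$ with probability at least $1-4\epsilon$.

Choose $\mu<1$ such that $e/\mu$ is in the relative interior of $F$, and put $\eta=(1-\mu)/3$. Let $T\supset K$ be the cone defined by the constraints that are active on all of $F$. It coincides with $K$ near $e/\mu$, and $T\cap(-T)=\operatorname{span}F$. With $L$ chosen as in Lemma 5, there is a basis $(z_0,d_0)$ of $L$ such that
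$$T\cap L=\{ud_0+wz_0:|u|\le w\}.$$
The points with $|u|<w$ are interior to $T$. For small $t>0$, the pair $z=e/\mu+tz_0$, $d=td_0$ is therefore a $(\mu,\eta)$-trapezoid, with $u_\pm=\pm(1-\eta)$ and some tolerance $\delta\le t$.

We choose $\Lambda$, then $t$, then $\tau$.

*Choice of $\Lambda$.* For large $\Lambda$, the form $\Lambda t^2u^2+\Lambda w^2+\tau\|y\|^2$ dominates $x'(S_{n_0}+I)x$ for all $t\le1$ and $\tau\ge\Lambda$. Reach this form with $k$ observations, at time $n_1=n_0+k$. By Lemma 1,
$$\Lambda E[w_{n_1}^2]\le E\|X_{n_0}\|_{n_0}^2+k\sigma^2.$$
We may thus arrange that $P(|w_{n_1}|>\mu)\le\epsilon$ and $\Lambda^{-2}\le\epsilon$.

*Choice of $t$.* Continue as in Lemma 6, with equality in the first inequality of (8). As $t\to0$, we have $s^*\to0$ while $s^*/s_{n_1}$ stays fixed. For $n_1<n\le n_2$ we have $\ell_n\le A^2s^*$ and $\sum\ell_n\le\log(2s^*/s_{n_1})$. Hence, for small $t$,
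$$P\Big(\max_{n_1<n\le n_2}\ell_nR_n^2>1\Big)\le\log(2s^*/s_{n_1})\,E\big[R_1^2\,\mathbf 1_{\{A^2s^*R_1^2>1\}}\big]\le\epsilon.$$

*Choice of $\tau$.* Neither $n_2$ nor the bounds just given for the $\ell_n$ depend on $\tau$. By Lemma 1 and Markov's inequality, $P(\max_{n_1\le n\le n_2}\|y_n\|>\delta)\le\epsilon$ for large $\tau$.

Exclude these three events and the event in (9). Then $w_{n_1}\le\mu<w_{n_2}$. Let $n$ be the first time after $n_1$ with $w_n>\mu$. By (6), $|u_{n-1}|\le1$, so $|b_n'X_{n-1}|\le1$. Since $\Pi_n$ is non-expansive and fixes $X_{n-1}$,
$$\sqrt\Lambda\,|w_n-w_{n-1}|\le\|X_n-X_{n-1}\|_n\le\sqrt{\ell_n}\,|R_n-b_n'X_{n-1}|\le2.$$
Thus $\|X_{n-1}-e\|=O(t+\Lambda^{-1/2})$, with a constant depending only on $e,\mu,z_0,d_0$. This is less than $\epsilon$ if $\Lambda$ was taken large enough and $t$ small enough.

Finally, concatenate such stages with summable values of $\epsilon$, so that each point of a countable dense set of targets $e$ occurs infinitely often. Each stage adds at least $I$ to $S_n$, so H1 holds. By the Borel–Cantelli lemma, a.s. every point of $B$ is a cluster point. By Theorem 7 there are no others. ∎
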